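\documentclass{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CB}{\widehat{\mathcal{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Batch normalization separates independent sources\\ and makes linear regression NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dannemann and Junike (2025) showed by example that an optimum of a neural network need not remain an optimum under batch normalization. We study where the optima of a linear network go when the batches are random and the scale and shift are trainable. On noiseless data, almost every initialization of the hidden weights is optimal without batch normalization. With it, the optima minimize an explicit functional of the fourth moments, to first order for large batches. For independent sources with a common kurtosis below three, they are exactly the unmixing matrices of independent component analysis, and their distance from a Gaussian initialization is asymptotically the largest possible. For sources of large kurtosis in dimension $p$, there can be $2^{(1-o(1))p^{2}}$ spurious local minima. Finally, training a linear network with batch normalization is NP-hard for every batch size from two up to one less than the size of the learning set.\\
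\textbf{Keywords:} batch normalization, initialization, independent component analysis, NP-hardness
\end{abstract}

\section{Introduction}

Training moves the weights of a neural network from a random starting point towards an optimum of a cost function. Whether an initialization is good therefore depends on where the optima are.

Batch normalization (BN), see \cite{IS}, standardizes each neuron with the mean and standard deviation of the current batch. According to \cite[Lemma 4.5]{STIM}, it brings the optima closer to the initial weights. Dannemann and Junike \cite{DJ} refuted this lemma with one linear neuron and three samples. They also located the error: an optimum before BN need not be an optimum after BN. Their example has no bias, freezes the scale and shift of BN, and uses the whole learning set as the batch. With a bias and a trainable scale and shift, full-batch BN is only a reparametrization. The question behind the lemma thus remains open. Where are the optima when the batches are random and all parameters are trained, and can they be found?

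We study this question for linear networks, which without BN solve ordinary least squares. There are three results.
\begin{enumerate}
\item On noiseless data, BN selects its optima by a functional of the fourth moments, and the selection persists as the batch size grows (Theorem \ref{thm:limit}).
\item For independent sources with a common kurtosis below three, each optimal neuron recovers exactly one source. For kurtosis above three, the optima approach Hadamard matrices when these exist, and spurious local minima can abound (Theorem \ref{thm:ica}). With a small weight decay, a batch size independent of the dimension suffices for approximate recovery (Theorem \ref{thm:free}).
\item Training is NP-hard for every batch size except the full batch. For the single neuron of \cite{DJ} and a fixed batch size, it is even NP-hard to improve noticeably on a constant prediction when a nearly ideal fit exists (Theorem \ref{thm:hard}).
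\end{enumerate}

Without BN, linear networks have no spurious local minima \cite{BH,Ka}. With weight decay \cite{KBGS} or dropout \cite{MAV}, the optima of shallow linear networks can still be computed efficiently. The convergence results for BN in \cite{CLS,KDL} use the statistics of the whole population. Random batches are known to bias the gradient, and for batch size two BN is a sign function, see \cite{Ch}. In \cite{WYS}, mini-batches are shown to distort the optimum of a linear model. There BN precedes the weights, so the distorted problem is again least squares. The closest work to Theorem \ref{thm:limit} is \cite{LWSP}, which expands the cost of one neuron in the inverse batch size and finds a penalty on the scale whose coefficient contains the kurtosis. We take the idea of this expansion from there. To locate optima, we need a lower bound that holds for all weights of a whole layer, including nearly singular ones. Kurtosis is a classical criterion in independent component analysis \cite{Co,DL}, where it is optimized by design. Here it arises from BN and the squared loss alone.

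Section \ref{sec:def} contains the definitions and Section \ref{sec:limit} the limit theorem. Section \ref{sec:ica} locates the optima for independent sources, and Section \ref{sec:hard} proves hardness.

\section{Linear networks and batch normalization}\label{sec:def}

The symbols $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. The operator norm is $\Vert\cdot\Vert_{\mathrm{op}}$.

\begin{defn}
A \emph{learning set} consists of $N$ samples $(x,y)\in\R^{p}\times\R^{n}$, with repetitions allowed. A \emph{batch} is a uniformly random subset of $M\geq2$ samples. We also admit $N=\infty$. In that case a law of $(x,y)$ is given, and a batch consists of $M$ independent samples. We put
\[
h=\frac{N-M}{M(N-1)}\quad\text{if }N<\infty,\qquad h=\frac{1}{M}\quad\text{if }N=\infty.
\]
\end{defn}

Shuffling the learning set and cutting it into pieces of size $M$ produces batches with this law. Expectations of functions of $(x,y)$ refer to one random sample. Let $h>0$, let $f$ be a function of a sample with $\E f=0$, and let $\bar{f}$ be its batch average. Then
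\begin{equation}
\E\bar{f}^{2}=h\,\E f^{2},\qquad\PP(|\bar{f}|\geq t)\leq2\exp\Big(-\frac{t^{2}}{4h\sup f^{2}}\Big).\label{eq:hoeff}
\end{equation}
The tail bound is Hoeffding's inequality \cite{Ho}, which also holds without replacement. It is applied to the batch if $M\leq N/2$ and to its complement otherwise.

\begin{defn}
Let $W\in\R^{n\times p}$ have nonzero rows $w_{1},\dots,w_{n}$. For a batch $(x^{(m)},y^{(m)})_{m\leq M}$, let $\mu_{j}$ and $\sigma_{j}^{2}$ be the mean and the variance (with divisor $M$) of the numbers $\langle w_{j},x^{(m)}\rangle$. Put
\[
\hat{z}_{j}^{(m)}=\frac{\langle w_{j},x^{(m)}\rangle-\mu_{j}}{\sigma_{j}},
\]
with the value $0$ if $\sigma_{j}=0$. The \emph{costs} of $W$ in the standard network and in the BN network are
\[
\mathcal{C}(W)=\min_{V,b}\E\Vert VWx+b-y\Vert^{2},\qquad\CB(W)=\min_{V,b}\E\frac{1}{M}\sum_{m=1}^{M}\Vert V\hat{z}^{(m)}+b-y^{(m)}\Vert^{2},
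\]
where $V\in\R^{n\times n}$ and $b\in\R^{n}$ form the output layer.
\end{defn}

\begin{rem}
The scales $\gamma_{j}$ and shifts $\beta_{j}$ of BN are absorbed in $V$ and $b$. For $n=1$ we obtain the neuron of \cite{DJ} with trainable $\gamma=V$ and $\beta=b$. A local minimum of $\CB$, together with its best output layer, is a local minimum in all parameters. The cost $\CB$ is unchanged if the rows of $W$ are permuted or multiplied by nonzero numbers. For $M=N$ we have $\CB=\mathcal{C}$, and minimizing $\mathcal{C}$ is ordinary least squares.
\end{rem}

Write $\Var(y)=\E\Vert y-\E y\Vert^{2}$ and let $\bar{y}$ be the batch mean of the labels. The vectors $\hat{z}^{(m)}$ sum to zero, so $b=\E y$ is optimal and
\begin{equation}
\CB(W)=h\Var(y)+\min_{V}\E\frac{1}{M}\sum_{m=1}^{M}\Vert V\hat{z}^{(m)}-(y^{(m)}-\bar{y})\Vert^{2}.\label{eq:split}
\end{equation}
In particular,
\begin{equation}
h\Var(y)\leq\CB(W)\leq\Var(y).\label{eq:trivial}
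\end{equation}

\section{Limit theorem: BN penalizes fourth moments}\label{sec:limit}

In this section $n=p$, and the labels are noiseless: $y=Tx$ with $T$ invertible. Then $\mathcal{C}(W)=0$ for every invertible $W$. A linear change of the inputs can be absorbed in $W$ and $T$, so we take the inputs to be whitened. For some $K\geq2$ and all symmetric matrices $Q$, we assume
\begin{equation}
\E x=0,\quad\E xx\tp=I,\quad\Vert x\Vert,\Vert T\Vert,\Vert T^{-1}\Vert\leq K,\quad\Var(x\tp Qx)\geq\Vert Q\Vert^{2}/K.\label{eq:ass}
\end{equation}

\begin{defn}
Let $W$ have unit rows. For $h>0$, define $R_{h}(W)$ by
\[
\CB(W)=h\big(\Vert T\Vert^{2}+\tfrac{1}{4}R_{h}(W)\big).
\]
If $W$ is invertible, put
\[
\Psi(x)=W^{-1}\diag\big(\langle w_{j},x\rangle^{2}-1\big)W,\qquad R(W)=\E\Vert T\Psi(x)\Vert^{2}.
\]
\end{defn}

\begin{thm}\label{thm:limit}
There is an absolute constant $c$ such that the following holds under (\ref{eq:ass}), for $0<h\leq K^{-c}$ and every $W$ with unit rows.
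\begin{enumerate}
\item[(a)] If $\Vert W^{-1}\Vert\leq K$, then $R_{h}(W)\leq R(W)+K^{c}\sqrt{h}$.
\item[(b)] If $R_{h}(W)\leq K$, then $W$ is invertible and $R(W)\leq R_{h}(W)+K^{c}\sqrt{h}$.
\end{enumerate}
\end{thm}

We may always enlarge $K$. Hence, for a fixed law of $(x,y)$ and $h\to0$, we have $R_{h}\to R$ uniformly on compact sets of invertible matrices, and $\inf R_{h}\to\inf R$. Part (b) assumes nothing about the conditioning of $W$.

\begin{proof}
Here $O(\cdot)$ hides a fixed power of $K$. Note that $p\leq K^{2}$. Let $\bar{x}$ and $S$ be the mean and the covariance matrix of the inputs in the batch, and let $U$ be the batch average of $xx\tp-I$. Put $\Delta=S-I=U-\bar{x}\bar{x}\tp$. By (\ref{eq:hoeff}), the fourth moments of $\Vert U\Vert$, $\Vert\bar{x}\Vert$ and $\Vert\Delta\Vert$ are $O(h^{2})$. Let $D=\diag(\sigma_{j})$, where $\sigma_{j}^{2}=w_{j}\tp Sw_{j}$, and put $P=VD^{-1}W$, with $1/0$ read as $0$. Then (\ref{eq:split}) says
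\begin{equation}
\tfrac{h}{4}R_{h}(W)=\min_{V}\E\Vert(P-T)S^{1/2}\Vert^{2}.\label{eq:Rh}
\end{equation}
For invertible $W$, consider the linear map $\cA(Q)=W^{-1}\diag(w_{j}\tp Qw_{j})W$ on symmetric matrices. We have $\Psi(x)=\cA(xx\tp-I)$, and therefore $\E\Vert T\cA(U)\Vert^{2}=hR(W)$.

\emph{Step 1: an expansion.} Suppose that $\cA$ has norm $O(1)$ and that $VW=T+O(\sqrt{h})$. The event $G=\{\Vert\Delta\Vert\leq\frac{1}{2},\ \Vert\cA(\Delta)\Vert\leq\frac{1}{2}\}$ fails with probability $O(h^{2})$. On $G$ we have $P=VW(I+\cA(\Delta))^{-1/2}$, where the power is given by the binomial series. Thus, on $G$,
\[
(P-T)S^{1/2}=(VW-T)-\tfrac{1}{2}T\cA(U)+O\big(h+\Vert U\Vert^{2}+\Vert\bar{x}\Vert^{2}\big).
\]
Since $\E U=0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\E\big[1_{G}\Vert(P-T)S^{1/2}\Vert^{2}\big]=\Vert VW-T\Vert^{2}+\tfrac{h}{4}R(W)+O(h^{3/2}).\label{eq:exp}
\end{equation}
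For (a), take $V=TW^{-1}$. The batch average of $\Vert\hat{z}^{(m)}\Vert^{2}$ is at most $p$, so every batch has cost $O(1)$. The complement of $G$ thus contributes $O(h^{2})$, and (a) follows.

\emph{Step 2: a small cost forces the hypotheses of Step 1.} Let $R_{h}(W)\leq K$ and let $V$ be optimal. By (\ref{eq:Rh}),
\begin{equation}
\E\big[1_{\{\Vert\Delta\Vert\leq1/2\}}\Vert P-T\Vert^{2}\big]=O(h).\label{eq:markov}
\end{equation}
By Markov's inequality we can fix one batch, marked by the index $0$, with $\Delta_{0}=O(\sqrt{h})$ and $P_{0}=T+O(\sqrt{h})$. Then $P_{0}$ is invertible, and so are $V$ and $W$. Define another linear map,
\[
\cB(Q)=W^{-1}\diag\Big(\frac{w_{j}\tp Qw_{j}}{w_{j}\tp S_{0}w_{j}}\Big)W.
\]
Whenever $D$ is invertible, $V$ cancels in $P^{-1}P_{0}=W^{-1}DD_{0}^{-1}W$. Hence
\begin{equation}
\cB(S-S_{0})=(P^{-1}P_{0})^{2}-I.\label{eq:two}
\end{equation}

Let $Q$ be symmetric with $\Vert Q\Vert=1$, and put $X=\langle Q,S-S_{0}\rangle$. By (\ref{eq:ass}), the standard deviation of $X$ is at least $\sqrt{h/K}-O(h)$. So $\E X^{2}\geq h/(2K)$, while $\E X^{4}=O(h^{2})$. The Paley--Zygmund inequality gives
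\[
\PP\big(X^{2}\geq h/(4K)\big)\geq2\eta,
\]
where $\eta$ does not depend on $Q$ and $1/\eta=O(1)$. On the other hand, (\ref{eq:markov}), (\ref{eq:two}) and Markov's inequality give $\cB(S-S_{0})=O(\sqrt{h})$ with probability at least $1-\eta$. The two events intersect. Each entry of $\cB(\cdot)$ has the form $a\langle Q,\cdot\rangle$ for some such $Q$, and we conclude that $a=O(1)$. Thus $\cB$ has norm $O(1)$.

It follows that $\cB(I)=I-\cB(\Delta_{0})=I+O(\sqrt{h})$. Hence $\cA(\cdot)=\cB(\cdot)\cB(I)^{-1}$ has norm $O(1)$, and $VW=P_{0}(I+\cA(\Delta_{0}))^{1/2}=T+O(\sqrt{h})$. Now (\ref{eq:exp}) applies and proves (b).
\end{proof}

\section{Counterexample: BN moves the optima as far as possible}\label{sec:ica}

Let $W_{0}$ be the initial weights of a layer, and let $W^{*}$ and $\widehat{W}^{*}$ be the nearest optima without and with BN. The inequality claimed in \cite[Lemma 4.5]{STIM} implies $\Vert W_{0}-\widehat{W}^{*}\Vert\leq\Vert W_{0}-W^{*}\Vert$ whenever $\langle W_{0},W^{*}\rangle>0$. In \cite{DJ} it is tested at one point with $W_{0}=W^{*}$. In the following model this equality holds for almost every $W_{0}$.

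\begin{defn}
In the \emph{source model}, $N=\infty$, $p\geq2$ and $y=x=As$. The matrix $A$ is orthogonal. The \emph{sources} $s_{1},\dots,s_{p}$ are independent, bounded and centered, with variance one and a common kurtosis $\kappa=\E s_{i}^{4}$.
\end{defn}

This is the model of independent component analysis after whitening. The network is only asked to reproduce its input, and it never sees $A$ or $s$. Recall that a \emph{Hadamard matrix} is a square matrix with entries $\pm1$ and orthogonal rows.

\begin{thm}\label{thm:ica}
In the source model, let the sources have bounded symmetric densities. Consider $\CB$ on the matrices with unit rows.
\begin{enumerate}
\item[(a)] Let $\kappa<3$. For all sufficiently large $M$, a matrix $W$ is a global minimum if and only if $WA$ is a signed permutation matrix.
\item[(b)] Let $\kappa>3$. Then $\lim_{M\to\infty}M\inf\CB\geq(6p+\kappa-3)/4$, with equality if and only if a Hadamard matrix of order $p$ exists. In that case global minima $W$ exist for large $M$, and the distance of $\sqrt{p}\,WA$ from the set of Hadamard matrices tends to zero.
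\item[(c)] Let $p$ be a power of two, let $\kappa\geq\kappa_{0}(p)$ and let $M$ be sufficiently large. Then each invertible $p\times p$ matrix with entries $\pm1$ that is not Hadamard gives rise to its own non-global local minimum. As $p\to\infty$, the number of these minima is $2^{(1-o(1))p^{2}}$, even up to the order and the signs of the rows.
\end{enumerate}
\end{thm}

\begin{proof}
After rotating inputs and labels, $A=I$. Constants may now depend on $p$ and on the law of $x$. Independence gives
\begin{equation}
\Var(x\tp Qx)=2\Vert Q\Vert^{2}+(\kappa-3)\sum_{i}Q_{ii}^{2}\geq\alpha\Vert Q\Vert^{2},\qquad\alpha=\min(\kappa-1,2).\label{eq:var}
\end{equation}
The sources have densities, so $\alpha>0$ and Theorem \ref{thm:limit} applies with $T=I$. For $M>p$, the matrix $S$ is almost surely invertible. For invertible $W$, least squares in $V$ then gives
\begin{equation}
\CB(W)=p-\tr(H\Gamma^{-1}H\tp),\quad H=\E[SW\tp D^{-1}],\quad\Gamma=\E[D^{-1}WSW\tp D^{-1}].\label{eq:closed}
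\end{equation}
The integrands are bounded, so $\CB$ is continuous on the invertible matrices.

\emph{Step 1: a lower bound.} We claim that
\begin{equation}
R(W)\geq2p+(\kappa-3)\sum_{j,i}w_{ji}^{4}+2\alpha\max_{j\neq k}\langle w_{j},w_{k}\rangle^{2},\label{eq:low}
\end{equation}
with equality for orthogonal $W$. Put $d_{j}=\langle w_{j},x\rangle^{2}-1$. As in Schur's inequality for eigenvalues, write
\[
\Vert\Psi\Vert^{2}=\tr(\Psi^{2})+\tfrac{1}{2}\Vert\Psi-\Psi\tp\Vert^{2}.
\]
The first term is $\sum_{j}d_{j}^{2}$, and by (\ref{eq:var}) its mean is $2p+(\kappa-3)\sum w_{ji}^{4}$. The second term vanishes for orthogonal $W$. In general, fix $j\neq k$, put $\rho=\langle w_{j},w_{k}\rangle$ and let $u=(w_{k}-\rho w_{j})/\sqrt{1-\rho^{2}}$. This is a unit vector orthogonal to $w_{j}$. The rows of $W$ are left eigenvectors of $\Psi$, so
\[
w_{j}\tp\Psi u=0,\qquad u\tp\Psi w_{j}=\rho(d_{k}-d_{j})/\sqrt{1-\rho^{2}}.
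\]
The second term is therefore at least $\rho^{2}(d_{k}-d_{j})^{2}/(1-\rho^{2})$. By (\ref{eq:var}),
\[
\E(d_{k}-d_{j})^{2}\geq\alpha\Vert w_{k}w_{k}\tp-w_{j}w_{j}\tp\Vert^{2}=2\alpha(1-\rho^{2}),
\]
and (\ref{eq:low}) follows.

The right side of (\ref{eq:low}) is continuous on the compact set of all matrices with unit rows. Moreover, $1\leq\sum w_{ji}^{4}\leq p$. The value $1$ means that all entries are $\pm p^{-1/2}$, and the value $p$ means that all rows are signed coordinate vectors.

\emph{Step 2: proof of (b).} For $\kappa>3$, the right side of (\ref{eq:low}) is at least $2p+\kappa-3$, with equality exactly when $\sqrt{p}\,W$ is Hadamard. By compactness, $\inf R=2p+\kappa-3$ if and only if such a matrix exists. Since $M\inf\CB\to p+\frac{1}{4}\inf R$, the first claim follows. Suppose $\sqrt{p}\,W_{1}$ is Hadamard. By Theorem \ref{thm:limit}, every $W$ with $R_{h}(W)\leq R_{h}(W_{1})$ has $R(W)\leq R(W_{1})+o(1)$. By (\ref{eq:low}), $\sqrt{p}\,W$ is then within $o(1)$ of a Hadamard matrix. Continuity gives the existence of a minimum.

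\emph{Step 3: proof of (c).} Applying (\ref{eq:var}) to each entry of $\Psi$ gives $R=R'+(\kappa-3)R''$. Here $R'$ and $R''$ are continuous and do not depend on the sources, and
\[
R''(W)=\sum_{i}\Vert W^{-1}\diag(w_{1i}^{2},\dots,w_{pi}^{2})W\Vert^{2}\geq\sum_{j,i}w_{ji}^{4}.
\]
Thus $R''=1$ at the invertible matrices with entries $\pm p^{-1/2}$, and $R''>1$ elsewhere. Surround these finitely many matrices by small disjoint closed balls of invertible matrices. For $\kappa\geq\kappa_{0}(p)$, the function $R$ is larger on the boundary of each ball than at its center. For large $M$ the same holds for $R_{h}$, so each ball contains a local minimum of $\CB$. If the center is not a multiple of a Hadamard matrix, the minimum of $R$ over the ball exceeds $2p+\kappa-3$. Hadamard matrices exist for powers of two, so this local minimum is not global for large $M$.

A fraction $1-o(1)$ of the $2^{p^{2}}$ sign matrices is invertible \cite{Ko}, and only a fraction $o(1)$ has its first two rows orthogonal. Dividing by $2^{p}p!$ leaves $2^{(1-o(1))p^{2}}$ minima.

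\emph{Step 4: smooth convergence near $I$.} Use the off-diagonal entries of $W$ as coordinates near $I$. We show that $R_{h}\to R$ in $C^{2}$ there.

First, $\E\lambda_{\min}(S)^{-8}$ is bounded uniformly in $M\geq m:=p+17$. Let $M=m$ and let $w$ be a unit vector. The centered vector of the $m$ values $\langle w,x\rangle$ has a density on an $(m-1)$-dimensional space, bounded uniformly in $w$. So $\PP(w\tp Sw\leq t^{2})=O(t^{m-1})$. The function $\sqrt{w\tp Sw}$ is Lipschitz in $w$, and the sphere has a $t$-net with $O(t^{1-p})$ points. Hence $\PP(\lambda_{\min}(S)\leq t^{2})=O(t^{17})$, which suffices. For larger $M$, take $\lfloor M/m\rfloor$ disjoint groups of $m$ samples. Then $S$ dominates half the average of their covariance matrices, and Jensen's inequality gives the claim.

Let $\Phi(S,W)$ be an entry of an integrand in (\ref{eq:closed}), or one of its derivatives in $W$ of order at most three. It is smooth for invertible $S$, and $\Phi=O(\lambda_{\min}(S)^{-4})$. In particular we may differentiate under the expectation. On $\{\Vert\Delta\Vert\leq\frac{1}{2}\}$ use Taylor's formula in $S$, together with $\E\Delta=-hI$ and $\E\Vert\Delta\Vert^{2}=O(h)$. On the complement, which has probability $O(h^{2})$, use the Cauchy--Schwarz inequality. This gives $\E\Phi(S,W)=\Phi(I,W)+O(h)$. Hence $H=W\tp+O(h)$ and $\Gamma=WW\tp+O(h)$ in $C^{3}$. Since $\tr(W\tp(WW\tp)^{-1}W)=p$, we get $\CB=O(h)$ in $C^{3}$. So $R_{h}$ is bounded in $C^{3}$. By the Arzel\`a--Ascoli theorem, its uniform convergence to $R$ is convergence in $C^{2}$.

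\emph{Step 5: proof of (a).} Near $I$, (\ref{eq:low}) gives $R(W)-R(I)\geq(3-\kappa)\sum_{i\neq j}w_{ji}^{2}$. So $R$ has a positive definite Hessian at $I$. By Step 4, there is a closed coordinate ball $\mathcal{U}$ around $I$ on which $R_{h}$ is strictly convex for all large $M$.

Let $E$ be a diagonal matrix of signs. The map $W\mapsto EWE$ preserves $\mathcal{U}$, and it preserves $\CB$ because the sources are symmetric. The unique minimum in $\mathcal{U}$ is fixed by all these maps, so it equals $I$.

Finally, let $R_{h}(W)\leq R_{h}(I)$. By Theorem \ref{thm:limit}, (\ref{eq:low}) and compactness, $W$ is within $o(1)$ of a signed permutation matrix. After permuting its rows and changing their signs, $W$ lies in $\mathcal{U}$ and therefore equals $I$.
\end{proof}

A nonempty set of BN optima is a cone, so its distance from $W_{0}$ never exceeds $\Vert W_{0}\Vert$. This bound is asymptotically attained, for example for uniform sources, which have $\kappa=9/5$.

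\begin{cor}
In the situation of Theorem \ref{thm:ica}(a), let $W_{0}$ have independent centered Gaussian entries of equal positive variance. Almost surely, $W_{0}$ is a global minimum of $\mathcal{C}$. Its distance $d$ from the global minima of $\CB$, with rows of arbitrary length, satisfies
\[
\E d^{2}\geq\Big(1-\frac{4\log(2p)}{p}\Big)\E\Vert W_{0}\Vert^{2}.
\]
\end{cor}

\begin{proof}
Almost surely $W_{0}$ is invertible, so $\mathcal{C}(W_{0})=0$. We may take $A=I$ and variance one. A row $g$ of $W_{0}$ has squared distance $\Vert g\Vert^{2}-\max_{i}g_{i}^{2}$ from the coordinate axes. By Jensen's inequality, $\E\max_{i}g_{i}^{2}\leq4\log(p\,\E e^{g_{1}^{2}/4})\leq4\log(2p)$.
\end{proof}

So far the batch size has depended on $p$. A small weight decay removes this dependence. Let $\CB_{\lambda}$ be defined like $\CB$, with $\lambda\Vert V\Vert^{2}$ added inside the minimum.

\begin{thm}\label{thm:free}
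In the source model, let $|s_{i}|\leq L$ and $\kappa<3$. Let $0<\lambda\leq1$ and $\varepsilon=(\lambda+\frac{1}{\lambda M})^{1/2}$. If $W$ has unit rows and $\CB_{\lambda}(W)\leq\CB_{\lambda}(A\tp)$, then there is a signed permutation matrix $\Pi$ with
\[
\tfrac{1}{p}\Vert WA-\Pi\Vert^{2}\leq c\,\varepsilon.
\]
The constant $c$ depends only on $L$ and $\kappa$.
\end{thm}

For $\lambda=M^{-1/2}$, the mean squared error per neuron is thus $O(M^{-1/4})$ in every dimension.

\begin{proof}
Let $A=I$. We may assume $\varepsilon\leq1$, so $\lambda\geq1/M$. Constants in $O(\cdot)$ depend only on $L$ and $\kappa$. For a random vector $X$ write $|X|_{2}=(\E\Vert X\Vert^{2})^{1/2}$. Put $\xi=x^{(1)}-\bar{x}$. By (\ref{eq:split}),
\[
\CB_{\lambda}(W)=\frac{p}{M}+\min_{V}J(W,V),\qquad J(W,V)=|V\hat{z}^{(1)}-\xi|_{2}^{2}+\lambda\Vert V\Vert^{2}.
\]

\emph{Step 1: one neuron.} For a unit vector $w$, put $z_{m}=\langle w,x^{(m)}\rangle$ and
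\[
u=\frac{1}{M}\sum_{m\geq2}(z_{m}^{2}-1),\qquad e(w)=-\tfrac{1}{2}z_{1}u.
\]
The $z_{m}$ are sub-Gaussian, uniformly in $p$ and $w$. In each fixed $L^{k}$ norm, $u$ and $\mu$ are therefore $O(M^{-1/2})$, and $\sigma^{2}-1-u=O(1/M)$. Expand $1/\sigma$ on $\{|\sigma^{2}-1|\leq\frac{1}{2}\}$. The complement has probability $O(M^{-4})$, and a normalized value is at most $\sqrt{M}$ in modulus. With $e(W)=(e(w_{j}))_{j}$, we obtain
\[
\hat{z}^{(1)}=W\xi+e(W)+r,\qquad|r|_{2}=O(\sqrt{p}/M).
\]
The samples are independent, and $z_{1}$ and $z_{m}^{2}-1$ are centered. So $e(w)$ is uncorrelated with $\xi$, and with $e(w')$ if $w'\perp w$. Also,
\begin{equation}
|e(w)|_{2}^{2}=\frac{M-1}{4M^{2}}\Big(\kappa-1+(3-\kappa)\big(1-\textstyle\sum_{i}w_{i}^{4}\big)\Big)\label{eq:e}
\end{equation}
by (\ref{eq:var}), and $|e(w)-e(w')|_{2}=O(\Vert w-w'\Vert/\sqrt{M})$.

\emph{Step 2: the cost.} Put $t=1/(1+\lambda)$ and $d^{2}=\Vert VW-I\Vert^{2}+|Ve(W)|_{2}^{2}$. Since $\Vert W\Vert^{2}=p$, completing squares gives
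\begin{equation}
F:=d^{2}+\lambda\Vert V\Vert^{2}=p\lambda t+\Vert VW-tI\Vert^{2}+\lambda\Vert V-tW\tp\Vert^{2}+|Ve(W)|_{2}^{2}.\label{eq:F}
\end{equation}
As $\E\xi\xi\tp=(1-1/M)I$, Step 1 gives $|J-F|\leq d^{2}/M+2d|Vr|_{2}+|Vr|_{2}^{2}$. Hence, for $\theta\in\{\varepsilon,1\}$,
\begin{equation}
\Vert V\Vert_{\mathrm{op}}\leq\lambda^{-1/2}\ \text{ and }\ d^{2}=O(p\lambda\theta^{2})\quad\Longrightarrow\quad J=F+O(p\theta/M).\label{eq:JF}
\end{equation}
The pair $(I,tI)$ has $d^{2}=O(p\lambda^{2}+p/M)=O(p\lambda\varepsilon^{2})$. Thus the given $W$ and its optimal $V$ satisfy
\begin{equation}
J(W,V)\leq J(I,tI)\leq p\lambda t+\frac{p(\kappa-1)}{4M}+O(p\varepsilon/M).\label{eq:up}
\end{equation}
The minimization in $V$ separates along any orthonormal basis of the outputs. Comparing one row with the zero row gives $\Vert V\Vert_{\mathrm{op}}\leq\lambda^{-1/2}$. Next, $d\leq\sqrt{2}(\sqrt{J}+|Vr|_{2})=O(\sqrt{p\lambda})$. So (\ref{eq:JF}) applies with $\theta=1$, and by (\ref{eq:up}) the last three terms in (\ref{eq:F}) are $O(p/M)$. This improves the bound on $d^{2}$ to $O(p\lambda\varepsilon^{2})$. Applying (\ref{eq:JF}) again, now with $\theta=\varepsilon$, we find
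\begin{equation}
|Ve(W)|_{2}^{2}\leq\frac{p(\kappa-1)}{4M}+O(p\varepsilon/M).\label{eq:Ve}
\end{equation}

\emph{Step 3: rounding.} Let $\tau_{i}$ be the singular values of $W$, and let $\Omega$ be an orthogonal polar factor of $W$. Minimizing the left side over $V$ in the singular bases of $W$ gives
\[
\Vert VW-tI\Vert^{2}+\lambda\Vert V-tW\tp\Vert^{2}\geq\lambda t^{2}\sum_{i}\frac{(\tau_{i}^{2}-1)^{2}}{\tau_{i}^{2}+\lambda}\geq\frac{\lambda}{4}\Vert W-\Omega\Vert^{2}.
\]
The left side is $O(p/M)$. Hence $\Vert W-\Omega\Vert$ and $\Vert V-\Omega\tp\Vert$ are $O(\varepsilon\sqrt{p})$.

Let $V'$ be $V$ with its singular values clipped at one. This is the projection onto a convex set containing $\Omega\tp$, so $\Vert V'-\Omega\tp\Vert=O(\varepsilon\sqrt{p})$. The coordinates of $e(\Omega)$ are uncorrelated, and therefore
\begin{align*}
|Ve(W)|_{2}\geq|V'e(W)|_{2} & \geq|e(\Omega)|_{2}-|(V'-\Omega\tp)e(\Omega)|_{2}-|e(W)-e(\Omega)|_{2}\\
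 & \geq|e(\Omega)|_{2}-O(\varepsilon\sqrt{p/M}).
\end{align*}
Together with (\ref{eq:e}) and (\ref{eq:Ve}), this yields $\sum_{j,i}\Omega_{ji}^{4}\geq p-O(p\varepsilon)$. The matrix $(\Omega_{ji}^{2})$ is doubly stochastic. By Birkhoff's theorem, some permutation $\pi$ satisfies $\sum_{j}\Omega_{j\pi(j)}^{2}\geq\sum_{j,i}\Omega_{ji}^{4}$. Give its matrix the signs of the entries $\Omega_{j\pi(j)}$, and call the result $\Pi$. Then $\langle\Omega,\Pi\rangle\geq p-O(p\varepsilon)$, so $\Vert\Omega-\Pi\Vert^{2}=O(p\varepsilon)$. The same bound follows for $\Vert W-\Pi\Vert^{2}$.
\end{proof}

\section{Hardness: only the full batch is tractable}\label{sec:hard}

One might hope to reach the new optima from a better, data-dependent initialization. In the worst case this cannot be done efficiently, unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
Let the batch size be a function $M=M(N)$, computable in time polynomial in $N$, with $2\leq M\leq N-1$. Given a rational learning set and a rational number $\tau$, it is NP-hard to decide whether $\inf\CB\leq\tau$. More precisely:
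\begin{enumerate}
\item[(a)] Let $M\leq\sqrt{N}$ for large $N$, and fix $0<\delta<\frac{1}{4}$. For a single neuron $(n=1)$, it is NP-hard to distinguish
\[
\inf\CB\leq(h+\delta)\Var(y)\qquad\text{from}\qquad\inf\CB\geq(1-\delta)\Var(y).
\]
This remains true if $\sigma$ is replaced by $\sqrt{\sigma^{2}+\varepsilon_{0}}$ for any $\varepsilon_{0}\geq0$.
\item[(b)] Let $M\geq\sqrt{N}$ for large $N$. Then the problem is NP-hard even if $y=x$.
\end{enumerate}
\end{thm}

By (\ref{eq:trivial}), the gap in (a) is the widest possible. In (b), every invertible $W$ is optimal without BN.

\begin{proof}[Proof of (a)]
We use the following theorem of \cite{FGKP,GR}. For every fixed $\delta>0$, given rational points $a_{1},\dots,a_{m}$ with labels $\ell_{i}=\pm1$, it is NP-hard to distinguish two cases. In the first, some affine halfspace classifies a fraction at least $1-\delta$ correctly. In the second, none classifies more than a fraction $\frac{1}{2}+\delta$ correctly.

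Let $\delta$ be small. Take the $m$ samples $x_{i}=(a_{i},1)$, $y_{i}=\ell_{i}$, and add $N-m$ samples $(0,0)$, where $N\geq(m/\delta)^{2}$. Then $\theta:=mM/N\leq\delta$ and $m/(2N)\leq\Var(y)\leq m/N$. We estimate the second term of (\ref{eq:split}) according to the number $k$ of nonzero samples in the batch.

Batches with $k=0$ contribute nothing. The probability that the $i$-th sample is the only nonzero one in the batch lies between $(1-\theta)M/N$ and $M/N$. With $\nu=(M-1)/M^{2}$, such a batch contributes
\[
\nu(f_{i}-\ell_{i})^{2},\qquad f_{i}=\frac{V\langle w,x_{i}\rangle}{\sqrt{\nu\langle w,x_{i}\rangle^{2}+\varepsilon_{0}}}.
\]

In the first case, let $w$ describe a good halfspace with no point on its boundary. Take $V=\sqrt{\nu}$ and let the length of $w$ tend to infinity. Then $f_{i}\to\sign\langle w,x_{i}\rangle$, and in the limit the batches with $k=1$ contribute at most $4\delta m/N$. A batch with $k\geq2$ contributes at most $2V^{2}+2k/M\leq3k(k-1)/M$, and $\E k(k-1)\leq\theta^{2}$. Hence
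\[
\inf\CB\leq h\Var(y)+(4\delta+3\theta)m/N\leq(h+14\delta)\Var(y).
\]

In the second case, apply the hypothesis to a halfspace, to its complement and to the two constant classifiers. It shows that the labels in any halfspace have a sum of modulus at most $q=2\delta m$. For all $w$ and $V$, the sets $\{i:f_{i}>t\}$ and $\{i:f_{i}<-t\}$ with $t>0$ are cut out by halfspaces. Each has at most $\Vert f\Vert^{2}/t^{2}$ elements. Therefore
\[
\langle f,\ell\rangle\leq2\int_{0}^{\infty}\min\big(q,\Vert f\Vert^{2}/t^{2}\big)\,dt=4\sqrt{q}\,\Vert f\Vert,
\]
and $\Vert f-\ell\Vert^{2}\geq m-16q=(1-32\delta)m$. Using $h\geq1/M-1/N$, we get
\[
\inf\CB\geq h\Var(y)+\Big(1-\frac{1}{M}\Big)(1-\theta)(1-32\delta)\frac{m}{N}\geq(1-34\delta)\Var(y).
\]
Replacing $\delta$ by $\delta/34$ proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Given triples from $\{1,\dots,r\}$, it is NP-complete to decide whether there is a coloring $u\in\{0,1\}^{r}$ under which no triple is monochromatic \cite{Lo}.

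\emph{Step 1: bases of binary vectors.} Let $p=r+2$ and write vectors as $v=(v_{0},t,u_{1},\dots,u_{r})$. Define \emph{base points} $a_{1},\dots,a_{m}\in\mathbb{Z}^{p}$ by requiring that the numbers $\langle v,a\rangle$ be
\[
v_{0},\qquad v_{0}-2t,\qquad v_{0}-2u_{i}\ \ (i\leq r),\qquad v_{0}-2(u_{i}+u_{j}+u_{k}-t),
\]
the last for each triple $\{i,j,k\}$. Below, $O(\cdot)$ hides a polynomial in $m$. The first $p$ base points form an invertible matrix whose inverse is $O(1)$.

Call $v$ \emph{binary} if $\langle v,a\rangle=\pm1$ for all base points. Up to sign, a binary vector has $v_{0}=1$, and then $t$, all $u_{i}$ and all $u_{i}+u_{j}+u_{k}-t$ lie in $\{0,1\}$. If $t=1$, then $u$ is a valid coloring. Every basis contains a vector with $t\neq0$, so a basis of binary vectors yields a valid coloring. Conversely, a valid coloring $u$ gives the binary vectors $(1,0,0)$, $(1,0,e_{i})$ and $(1,1,u)$, where $e_{i}$ denotes a coordinate vector. They are the rows of an invertible matrix $Z$ with $Z^{-1}=O(1)$.

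\emph{Step 2: the learning set.} Let $1/\eta\geq2$ be an integer. Spread the mass $1-\eta$ evenly over the points $\pm a_{i}$. Spread the mass $\eta$ evenly over $0$, $\pm e_{k}$ and $\pm(e_{k}+e_{l})$ for $k<l$. Put $y=x$. Then $\E x=0$, and the covariance matrix $\Sigma$ and its inverse are $O(1)$, uniformly in $\eta$. On the second group of points, $x\tp Qx$ takes the values $0$, $Q_{kk}$ and $Q_{kk}+Q_{ll}+2Q_{kl}$. Hence $\Vert Q\Vert^{2}=O(\eta^{-2}\Var(x\tp Qx))$.

After whitening, (\ref{eq:ass}) therefore holds with $T=\Sigma^{1/2}$ and $K$ polynomial in $m$ and $1/\eta$. In the original coordinates, with rows scaled so that $\E\langle w_{j},x\rangle^{2}=1$,
\[
R(W)=\E\Vert\Psi(x)\Sigma^{1/2}\Vert^{2},\qquad\Psi(x)=W^{-1}\diag\big(\langle w_{j},x\rangle^{2}-1\big)W.
\]
If a valid coloring exists and $\eta$ is small, this scaling multiplies the rows of $Z$ by $1+O(\eta)$. Then $\Psi=O(\eta)$ on the points $\pm a_{i}$ and $\Psi=O(1)$ on the others. So $R(Z)=O(\eta)$.

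\emph{Step 3: a small value of $R$ yields a coloring.} Let $R(W)\leq\delta^{2}$, where $1/\delta$ is a sufficiently large polynomial in $m$ that does not depend on $\eta$. Then $\Psi(a)=O(\delta)$ at every base point $a$. Its eigenvalues are $O(\delta)$ too, so $Wa=s(a)+O(\delta)$ for a vector $s(a)\in\{\pm1\}^{p}$. The binomial series gives
\[
W^{-1}s(a)=(I+\Psi(a))^{-1/2}a=a+O(\delta).
\]
Consequently $s(a_{1}),\dots,s(a_{p})$ are linearly independent, however badly $W$ is conditioned. Let $W'$ be the invertible matrix with $W'a_{i}=s(a_{i})$ for $i\leq p$. By the form of these $p$ points, $W'$ has integer entries, and $W'=W+O(\delta)$. For every base point, $W'a$ is thus an integer vector within $O(\delta)$ of $s(a)$, so it equals $s(a)$. The rows of $W'$ form a basis of binary vectors.

\emph{Step 4: the gap.} Choose $1/\eta$ polynomial in $m$ such that the bound of Step 2 gives $R(Z)\leq\delta^{2}/4$. Repeat the points so as to realize the above masses in a learning set of size $N$. Since $0<h\leq N^{-1/2}$, a polynomial $N$ makes Theorem \ref{thm:limit} applicable with errors at most $\delta^{2}/12$. If a valid coloring exists, then $\inf R_{h}\leq\delta^{2}/3$. If none exists, Step 3 and Theorem \ref{thm:limit}(b) give $\inf R_{h}\geq2\delta^{2}/3$. The threshold $\tau=h(\tr\Sigma+\delta^{2}/8)$ separates the two cases.
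\end{proof}

\begin{proof}[Proof of the first assertion]
Reduce a given coloring instance also to the halfspace problem. Choose one polynomial $N$ that is admissible in both constructions. Use the first construction if $M(N)\leq\sqrt{N}$ and the second otherwise.
\end{proof}

\begin{rem}
In both reductions, nearly optimal weights yield a certificate in polynomial time. In (a) it is a halfspace with normal $\pm w$ that beats the fraction $\frac{1}{2}+\delta$, and in (b) it is a coloring read off from the signs of $Wa_{i}$. So no deterministic polynomial-time combination of initialization and training always finds such weights, unless $\mathrm{P}=\mathrm{NP}$. For randomized methods the same holds unless $\mathrm{RP}=\mathrm{NP}$.
\end{rem}

\begin{rem}
The results describe the optima and the complexity of finding them, and not the path of gradient descent. On noiseless data, the differences in cost that we exploit are of order $h$, as is the optimal cost itself. Except in Theorem \ref{thm:hard}(a), we use BN without a stabilizing constant $\varepsilon_{0}$, as in \cite{DJ}. With $\varepsilon_{0}>0$, very small hidden weights and very large output weights would switch the rescaling off.
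\end{rem}

\end{document}
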